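# A Short Convergence Proof for Distributed ADMM with Linearized Concave Constraints under a Curvature Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saravanos, Balci, Abdul, Bakolas and Theodorou recently gave a convergence theorem for consensus ADMM in which smooth concave constraints are linearized at every round. It assumes that the problem and its subproblems have KKT points, and that the partial strong convexity of the objective dominates the multiplier-weighted curvature of the concave constraints. It concludes that the consensus and dual iterates converge and that every limit point is a KKT point. We give a short, self-contained proof under the same assumptions. One symmetric inequality compares any two linearized subproblems. Applied at a KKT point, it bounds the iterates. Applied at a cluster point, it makes them converge. The argument needs no constraint qualification and no bound on the private variables or on the multipliers of the convex constraints.

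## I. Introduction

Planning for large teams of robots leads to optimization problems that are too large to solve centrally and are non-convex because of collision avoidance. The Alternating Direction Method of Multipliers (ADMM) [2] deals with the first difficulty by splitting the problem among the agents. A practical response to the second is to linearize the non-convex constraints at every round, so that each agent solves only convex programs. The feasible sets then move with the iterates, and the convex theory of ADMM no longer applies directly.

Saravanos et al. [1] use this scheme in their distributed covariance steering methods PCC-DCS and MC-DCS. Their main result [1, Theorem 1] asserts convergence for a general consensus problem, provided that the objective is convex enough to offset the multiplier-weighted curvature of the concave constraints. This article gives a simpler proof of that theorem.

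The idea is that a KKT point is itself a solution of a linearized problem, with the linearization taken at that same point. It therefore suffices to compare two linearized problems. This comparison is symmetric, so only half of it needs proof. It also contains neither the objective nor the constraint functions, so it passes to limits at no cost.

### A. Related Work

**ADMM and Non-Convex Constraints.** Centralized linearization of concave constraint terms is analyzed in [3], assuming bounded primal-dual iterates. Two-level distributed methods [4], [5] treat non-convexity by placing an outer loop around ADMM. For the single-loop theorem studied here, the only earlier proof we know is that of [1]. We retain from it the idea of paying for the linearization error with strong convexity. Our Lyapunov function is essentially the one of [1], written in other coordinates.

**Monotonicity and Fixed-Point Methods.** Several of our tools are classical. Merging the primal and dual iterates into one vector is the device behind Spingarn's partial inverses [6] and the Douglas–Rachford view of ADMM [7]. Lyapunov functions of the same shape appear for convex semi-proximal ADMM [8], [9]. Recentering a decreasing distance at a cluster point is the Fejér–Opial argument [10]. The crossed distances in our key inequality resemble those defining nonspreading mappings [11], and we use cluster points much as attractive points are used in [12]. Our treatment of unbounded multipliers adapts the positive linear dependence argument of [13]. No result of these works is invoked in the proof.

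### B. Contributions

Under the hypotheses of [1], restated below as Assumptions 1–5, this article provides the following.

1. We derive the descent of the Lyapunov function from **one symmetric inequality and one expansion of a square**. These replace all three lemmas of [1].
2. We obtain **convergence of the whole sequence** of consensus and dual iterates by reusing the same inequality.
3. We verify the **KKT conditions at every limit point**, even if the multipliers of the convex constraints are unbounded.

The last two items also supply steps that are not justified in [1]; see Remark 2.

**Paper Organization.** Section II states the problem, the algorithm and the assumptions. Section III contains the proof, and Section IV concludes.

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. For a partitioned vector $x=[x_{\mathrm A};x_{\mathrm B}]$, we set $\|x\|_{\mathrm A}=\|x_{\mathrm A}\|$. The Jacobian of a vector function $g$ is $\nabla g$. Vector inequalities are componentwise, and $0\le\sigma\perp c\le0$ means that $\sigma\ge0$, $c\le0$ and $\sigma^\top c=0$. We drop the bars placed over variables in [1].

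## II. Problem Statement

Section II-A recalls the general problem and iteration of [1, Section VI]. Section II-B lists the assumptions.

### A. Problem Formulation and Algorithm

Let $u=(x,w)$ stack the local variables of all agents, where $x=[x_{\mathrm A};x_{\mathrm B}]$ is subject to consensus and $w$ is private. Let $z$ be the global variable. All variables are finite-dimensional. Separability across agents plays no role in the proof, so we use the stacked form throughout.

**Problem 1** *(Consensus Optimization):*
$$
\min_{u,z}\ f(u)\quad\text{s.t.}\quad g(u)\le0,\quad h(x)\le0,\quad x=Cz .
$$

Denote the linearization of $h$ at a point $p$ by
$$
h(x;p):=h(p)+\nabla h(p)(x-p).
$$
For a penalty parameter $\rho>0$, the algorithm is
$$
u^{\ell+1}\in\operatorname*{argmin}_{u}\Big\{f(u)+\tfrac\rho2\|x-Cz^\ell+y^\ell/\rho\|^2\ :\ g(u)\le0,\ h(x;x^\ell)\le0\Big\},\tag{1a}
$$
$$
z^{\ell+1}=(C^\top C)^{-1}C^\top x^{\ell+1},\tag{1b}
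$$
$$
y^{\ell+1}=y^\ell+\rho\,(x^{\ell+1}-Cz^{\ell+1}).\tag{1c}
$$
The points $x^0$ and $z^0$ are arbitrary, and $C^\top y^0=0$, for instance $y^0=0$. Since (1b)–(1c) leave $C^\top y^\ell$ unchanged, we have $C^\top y^\ell=0$ for all $\ell$, as in [1].

### B. Assumptions

**Assumption 1:** The function $f$ is differentiable, and $f(u)-\frac\mu2\|x\|_{\mathrm A}^2$ is convex for a constant $\mu>0$.

**Assumption 2:** Every component $g_j$ of $g$ is convex and differentiable.

**Assumption 3:** Every component $h_j$ of $h$ is concave, differentiable and partially smooth with a constant $l_j>0$, so that for all $x$ and $p$,
$$
h_j(x)\ \le\ h_j(x;p)\ \le\ h_j(x)+\tfrac{l_j}{2}\|x-p\|_{\mathrm A}^2 .\tag{2}
$$

**Assumption 4:** The columns of $C$ are linearly independent.

A single system describes the optimality conditions of both Problem 1 and the subproblems.

**Definition 1** *(KKT Conditions):* For a linearization point $p$ and a vector $\xi$, consider the following conditions on $u=(x,w)$ and multipliers $\sigma,\nu$:
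$$
\nabla f(u)+\nabla g(u)^\top\sigma+[\,\nabla h(p)^\top\nu+\xi\,;\,0\,]=0,\tag{3a}
$$
$$
0\le\sigma\perp g(u)\le0,\tag{3b}
$$
$$
0\le\nu\perp h(x;p)\le0.\tag{3c}
$$
The KKT conditions of (1a) at $u^{\ell+1}$ are (3) with
$$
p=x^\ell,\qquad \xi=\xi^\ell:=y^\ell+\rho\,(x^{\ell+1}-Cz^\ell).
$$
A point $(x,w,z,y)$ is a *KKT point* of Problem 1 if $x=Cz$, $C^\top y=0$, and (3) holds for some multipliers with $p=x$ and $\xi=y$.

**Assumption 5** *(Curvature Bound):* Problem 1 has a KKT point $(x^*,w^*,z^*,y^*)$ with multipliers $(\sigma^*,\nu^*)$. Each iterate $u^{\ell+1}$ exists and satisfies the KKT conditions of (1a) with multipliers $(\sigma^{\ell+1},\nu^{\ell+1})$. For $\nu=\nu^*$ and for every $\nu=\nu^{\ell+1}$,
$$
\textstyle\sum_j\nu_j\,l_j\le\mu.\tag{4}
$$

**Remark 1** *(Relation to the Original Hypotheses):* Assumptions 1–5 are Assumptions 3–7 of [1]. The upper bound in (2) is the form in which partial smoothness is used there. Assumption 7 of [1] is a condition on the multipliers, so it presupposes the existence statements that we have spelled out. Its matrix inequalities reduce to (4) when the block $x_{\mathrm A}$ is nonempty. If that block is empty, then $h$ is affine by (2) and can be appended to $g$, which makes (4) trivial. The block-diagonal structure of $C$ required in [1] is not needed here.

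## III. Convergence Analysis

Assumptions 1–5 are in force throughout this section. Section III-A proves the symmetric inequality, the resulting descent, and a fact about multipliers. Section III-B deduces the theorem. Beyond elementary convexity, we use only that the gradient of a finite convex function is continuous on the set where it exists [14, Theorem 25.5].

### A. Intermediate Lemmas

Call a triple $(p,x,\xi)$ *admissible* if (3) and (4) hold for some $w,\sigma,\nu$. By Assumption 5, the triple $(x^*,x^*,y^*)$ and all triples $(x^\ell,x^{\ell+1},\xi^\ell)$ are admissible.

**Lemma 1** *(Symmetric Comparison):* Any two admissible triples $(p,x,\xi)$ and $(p',x',\xi')$ satisfy
$$
2\langle\xi-\xi',\,x-x'\rangle\ \le\ \mu\big(\|p-x'\|_{\mathrm A}^2+\|p'-x\|_{\mathrm A}^2-2\|x-x'\|_{\mathrm A}^2\big).\tag{5}
$$

*Proof:* Let $(u,\sigma,\nu)$ belong to the first triple and $u'$ to the second. The Lagrangian
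$$
\Lambda(\tilde u):=f(\tilde u)+\langle\xi,\tilde x\rangle+\sigma^\top g(\tilde u)+\nu^\top h(\tilde x;p)
$$
is $f$ plus a convex function, and $\nabla\Lambda(u)=0$ by (3a). Assumption 1 therefore gives $\Lambda(u')\ge\Lambda(u)+\frac\mu2\|x-x'\|_{\mathrm A}^2$. Hence
$$
f(u)+\langle\xi,x\rangle+\tfrac\mu2\|x-x'\|_{\mathrm A}^2\ \le\ \Lambda(u')\ \le\ f(u')+\langle\xi,x'\rangle+\tfrac\mu2\|p-x'\|_{\mathrm A}^2.\tag{6}
$$
On the left, we evaluated $\Lambda(u)$ by complementarity. On the right, we used (2) and (4), together with $g(u')\le0$ and $h(x')\le h(x';p')\le0$. Adding (6) to its copy with the two triples exchanged cancels $f$ and gives (5). ∎

Next, define
$$
s^\ell:=Cz^\ell+y^\ell/\rho,\qquad d^\ell:=x^{\ell+1}-Cz^\ell .
$$
In these variables, (1c) reads $s^{\ell+1}=s^\ell+d^\ell$, and we have
$$
x^{\ell+1}=Cz^\ell+d^\ell,\qquad \xi^\ell=y^\ell+\rho d^\ell.\tag{7}
$$
The vectors $Cz^\ell$ and $y^\ell/\rho$ are the orthogonal projections of $s^\ell$ onto $\operatorname{Im}C$ and $\ker C^\top$.

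**Lemma 2** *(Descent):* Let $a\in\operatorname{Im}C$ and $b\in\ker C^\top$ be such that $(a,a,b)$ is a limit of admissible triples. Set $s=a+b/\rho$ and
$$
V^\ell:=\rho\|s^\ell-s\|^2+\mu\|x^\ell-a\|_{\mathrm A}^2 .
$$
Then $V^{\ell+1}+\rho\|d^\ell\|^2\le V^\ell$ for every $\ell\ge0$.

*Proof:* By continuity, (5) holds for the triples $(x^\ell,x^{\ell+1},\xi^\ell)$ and $(a,a,b)$, that is,
$$
2\langle\xi^\ell-b,\,x^{\ell+1}-a\rangle\le\mu\|x^\ell-a\|_{\mathrm A}^2-\mu\|x^{\ell+1}-a\|_{\mathrm A}^2 .
$$
Substitute (7) and use $\langle y^\ell-b,\,Cz^\ell-a\rangle=0$. The left side becomes
$$
2\rho\langle d^\ell,s^\ell-s\rangle+2\rho\|d^\ell\|^2=\rho\big(\|s^{\ell+1}-s\|^2-\|s^\ell-s\|^2+\|d^\ell\|^2\big),
$$
which gives the claim. ∎

The last lemma is needed only because the assumptions do not bound the multipliers $\sigma^\ell$.

**Lemma 3** *(Limiting Multipliers):* Suppose that $u^k\to u$, $\ 0\le\sigma^k\perp g(u^k)\le0$ and $v^k:=\nabla g(u^k)^\top\sigma^k\to v$. Then $v=\nabla g(u)^\top\sigma$ for some $\sigma$ with $0\le\sigma\perp g(u)\le0$.

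*Proof:* We may take $\sigma^k$ to be the shortest vector of the nonempty closed set
$$
S_k=\{\sigma\ge0:\ \sigma^\top g(u^k)=0,\ \nabla g(u^k)^\top\sigma=v^k\}.
$$
If $(\sigma^k)$ has a cluster point, that point is the required $\sigma$. Otherwise $\|\sigma^k\|\to\infty$, and along a subsequence $\sigma^k/\|\sigma^k\|$ tends to a unit vector $\theta\ge0$.

The convex function $G=\theta^\top g$ then has $G(u)=0$ and $\nabla G(u)=0$, so $G\ge0$ everywhere. Since $G(u^k)\le0$, each $u^k$ also minimizes $G$, which gives $G(u^k)=0$ and $\nabla G(u^k)=0$. Far along the subsequence we have $\sigma^k\ge\theta$. Then $\sigma^k-\theta$ is a shorter vector of $S_k$, a contradiction. ∎

### B. Convergence Guarantees

**Theorem 1** *(Convergence, cf. [1, Theorem 1]):* Let Assumptions 1–5 hold, with $\rho>0$ and $C^\top y^0=0$. Then the sequences $x^\ell$, $z^\ell$ and $y^\ell$ generated by (1) converge, and every limit point of $(x^\ell,w^\ell,z^\ell,y^\ell)$ is a KKT point of Problem 1.

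*Proof:* Lemma 2 with $(a,b)=(x^*,y^*)$ shows that $(s^\ell)$ is bounded and that $\sum_\ell\|d^\ell\|^2<\infty$. In particular, $d^\ell\to0$.

Choose a convergent subsequence $s^k\to\hat s$, and write $\hat s=\hat x+\hat y/\rho$ with $\hat x\in\operatorname{Im}C$ and $\hat y\in\ker C^\top$. Along the same indices, $s^{k-1}=s^k-d^{k-1}\to\hat s$. Taking projections and using (7) gives
$$
(x^k,x^{k+1},\xi^k)\to(\hat x,\hat x,\hat y).
$$
Thus Lemma 2 also applies with $(a,b)=(\hat x,\hat y)$. The corresponding $V^\ell$ is nonincreasing and tends to zero along the subsequence, so $V^\ell\to0$. Therefore $s^\ell\to\hat s$. By projection, (7) and (1b),
$$
x^\ell\to\hat x,\qquad y^\ell\to\hat y,\qquad \xi^\ell\to\hat y,\qquad z^\ell\to\hat z:=(C^\top C)^{-1}C^\top\hat x,
$$
where $\hat x=C\hat z$ and $C^\top\hat y=0$.

Finally, suppose that $u^k\to\hat u=(\hat x,\hat w)$ along some subsequence. By (4), $0\le\nu_j^k\le\mu/l_j$, so we may assume that $\nu^k\to\hat\nu$. Condition (3c) passes to the limit, with $p=x=\hat x$. Condition (3a) gives
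$$
\nabla g(u^k)^\top\sigma^k\ \to\ -\nabla f(\hat u)-[\,\nabla h(\hat x)^\top\hat\nu+\hat y\,;\,0\,].
$$
Lemma 3 now provides $\hat\sigma$ such that $(\hat u,\hat\sigma,\hat\nu)$ satisfies (3a) and (3b) with $p=\hat x$ and $\xi=\hat y$. Hence $(\hat x,\hat w,\hat z,\hat y)$ is a KKT point. ∎

**Remark 2** *(Comparison with the Original Proof):* The proof in [1] handles the iterate and the KKT point separately. Its descent inequality combines four auxiliary relations, four inner products of stationarity equations, two convexity estimates for $g$, and a weighted orthogonal decomposition that needs $C$ to be block diagonal. Here the chain (6) and the expansion in Lemma 2 do all of this work.

After the descent, [1] infers convergence from the vanishing of successive differences, which is not sufficient in itself. It also takes limits in the KKT system without controlling $\sigma^\ell$. The second use of Lemma 2 settles the first point, even if $(w^\ell)$ has no cluster point. Lemma 3 settles the second.

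**Remark 3** *(Smoothness on the Feasible Set):* As observed in [1], distance constraints are not smooth everywhere. If $h(x^0)\le0$, concavity keeps all iterates in the closed set $F=\{x:h(x)\le0\}$. The proof of Theorem 1 uses (2) and $\nabla h$ only at points of $F$. For such a start, it therefore suffices that the concave functions $h_j$ be differentiable at the points of $F$ and satisfy (2) for $x,p\in F$.

**Remark 4** *(Scope of the Assumptions):* The only properties of $u'$ used in (6) are $g(u')\le0$ and $h(x')\le0$. Taking $u=\hat u$ and $(p,x,\xi)=(\hat x,\hat x,\hat y)$ thus gives $f(\hat u)\le f(u')$ for every feasible point of Problem 1. The limit points are therefore global minimizers, which shows that (4) is a substantial restriction.

Theorem 1 covers an instance of PCC-DCS or MC-DCS whenever that instance meets the assumptions, and we do not verify this here. In particular, Assumption 1 asks for strong convexity in all of $x_{\mathrm A}$, including each agent's copies of its neighbors' controls.

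## IV. Conclusion

We have reproved the convergence theorem of [1] under its original assumptions, including the curvature bound (4). Treating iterates and KKT points as solutions of the same system reduces the descent argument to one symmetric inequality. The same inequality then yields convergence of the consensus and dual iterates, and a least-norm choice of multipliers gives the KKT conditions at every limit point.
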